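\documentclass{article}
\usepackage[margin=30mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\newcommand{\T}{\mathbb T}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\Z}{\mathbb Z}
\newcommand{\ii}{\mathrm i}
\newcommand{\Mq}{\mathcal M^+(q)}
\newcommand{\K}{\mathcal K}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\Id}{Id}
\newtheorem{Thm}{Theorem}[section]
\newtheorem{Lem}[Thm]{Lemma}
\newtheorem{Cor}[Thm]{Corollary}
\theoremstyle{definition}
\newtheorem{Def}[Thm]{Definition}
\newtheorem{Rem}[Thm]{Remark}

\title{Sparse super resolution with one hidden ReLU layer\\ needs superpolynomial width}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section*{Abstract}
Hockmann and Kunis proved that a separated measure on $[0,1)^d$ depends Lipschitz continuously on its trigonometric moments of order at most $N$. Their aim was to approximate this dependence by neural networks, and we determine how far the resulting bound on the network size can be improved. Fix $d\geq1$ and $\kappa\geq2\sqrt d$, and let $N$ and $S$ be large. Consider ReLU networks with a linear, measure-valued output layer which recover every $\kappa/N$-separated probability measure up to Wasserstein error $1/(SN)$. With one hidden layer and unrestricted weights, the smallest possible width $m$ satisfies
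\[
\log m\asymp\log N+\log S\cdot\min\{\log S,N\}^d .
\]
The bound that follows from Lipschitz continuity thus has an exponent of optimal order for $\log S\geq N$, and no bound polynomial in $SN$ is possible. In contrast, depth $O(\log(SN))$ allows for polynomial size.

\medskip
\noindent\textit{Key words and phrases}: super resolution, Prony-map, Wasserstein metric, neural networks, depth separation.

\medskip
\noindent\textit{2020 AMS Mathematics Subject Classification}: 65T40, 41A30, 42B05, 68T07.

\section{Introduction}
Networks for single molecule localisation microscopy like \cite{Nehme} turn a diffraction limited image into an intensity distribution on a much finer grid. In the usual model, the specimen is a measure $\mu=\sum_{t\in Y}c_t\delta_t$ on the torus $\T^d$ and the image consists of its \emph{trigonometric moments}
\[
\hat\mu(k)=\sum_{t\in Y}c_te^{-2\pi\ii k\cdot t},\qquad k\in\Z^d,\quad\|k\|_2\leq N .
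\]
Linear filters recover $\mu$ up to an error of order $1/N$ in the Wasserstein distance $W_1$, see \cite{Catala}. A method with error $1/(SN)$ is therefore said to attain the \emph{super resolution factor} $S$.

In order to understand whether a network can express the \emph{Prony-map} $\hat\mu\mapsto\mu$, Hockmann and Kunis \cite[Thm.\,3.18]{HK} proved
\begin{align}\label{eq:HK}
W_1(\mu_1,\mu_2)\leq2.3\,\|\hat\mu_1-\hat\mu_2\|_2
\end{align}
for $d\geq2$ and measures of mass one whose nodes are $2\sqrt d/N$-separated. Subsequent work like \cite{Hockmann} sharpened the separation needed for stability. Since the data have $O(N^d)$ components, \eqref{eq:HK} and standard approximation theory give a network with one hidden layer of width $(SN)^{O(N^d)}$. This treats the Prony-map like an arbitrary Lipschitz function, and we ask how much of the cost is real.

Our main result is Theorem \ref{thm:main}. It concerns probability measures with separation $\kappa/N$, for fixed $d$ and $\kappa\geq2\sqrt d$, and ReLU networks with one hidden layer, arbitrary weights and a linear output layer. For large $N$ and $S$, the smallest width that attains the factor $S$ on all these measures obeys
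\[
\log m(N,S)\asymp\log N+\log S\cdot\min\{\log S,N\}^d .
\]
For $\log S\geq N$, only the constant in the exponent of the generic bound can be improved. For smaller $S$, the number $N^d$ of moments is replaced by $(\log S)^d$, so the width is still superpolynomial in $S$. In particular, one hidden layer of width polynomial in $N$ is limited to $S\leq\exp(O((\log N)^{1/(d+1)}))$. Networks of logarithmic depth and polynomial size reach every fixed power of $N$.

The closest result we know is due to Bamberger, Heckel and Krahmer \cite{BHK}. They show that one hidden ReLU layer cannot recover sparse vectors from few measurements with small relative error, whereas two hidden layers of unspecified width can. Their obstruction needs the unbounded cone of all sparse vectors. On our compact class every accuracy is attainable with one hidden layer, and the question is the width. Deep networks for sparse vectors and incoherent measurements were analysed in \cite{Chen}. Depth separations for specially constructed functions of many variables go back to \cite{ES,Daniely}, see also \cite{SRV,Safran}. Among these, \cite{ES} uses an unbounded domain and \cite{Daniely,SRV} bound the weights. Our lower bound for ReLU networks needs neither.

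The reason for the lower bound can be described in optical terms. To see a faint source among bright ones, a neuron has to be a filter which suppresses the bright sources. A trigonometric polynomial can do so only for a fraction $S^{-c\min\{\log S,N\}^d}$ of the configurations that we consider. If no neuron suppresses a configuration, then averaging over its intensities makes the network linear in the faint source, and linear methods do not super resolve.

Section \ref{sec:pre} fixes the model and collects known tools. Section \ref{sec:main} contains the lower bound, the matching construction, a consequence for receptive fields of deep networks, and the network of logarithmic depth. Four technical proofs are given in the appendix.

\section{Preliminaries and known approximation results}\label{sec:pre}
We fix $d\geq1$ and $\kappa\geq2\sqrt d$ and put $q=\kappa/N$. Positive constants $c,C,c_0,C_1,\dots$ depend only on $d$ and $\kappa$, and $c,C$ may change from line to line. \emph{Throughout, the integer $N$ and the real number $S$ are larger than such a constant.} We abbreviate
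\[
\Lambda=\min\{\log S,N\}^d .
\]
Distances on $\T^d=(\R/\Z)^d$ are measured by $\|x\|_{\T^d}=\min_{j\in\Z^d}\|x+j\|_\infty$. The space of real trigonometric polynomials with frequencies $\|k\|_2\leq n$ is denoted by $\Pi_n$.

\begin{Def}[Separated measures and Wasserstein distance]
The set $\Mq$ consists of all probability measures $\sum_{t\in Y}c_t\delta_t$, $c_t>0$, whose nodes have mutual distance at least $q$. For a finite signed measure $\nu$, let
\[
\|\nu\|_{\Lip^*}=\sup\Big\{\Big|\int f\,d\nu\Big|:\ \Lip(f)\leq1,\ \|f\|_\infty\leq1\Big\}.
\]
For measures of equal mass, $\|\nu_1-\nu_2\|_{\Lip^*}$ is the distance $W_1(\nu_1,\nu_2)$ of \cite{HK}.
\end{Def}

\begin{Def}[Networks]\label{def:net}
A \emph{network} alternately applies affine maps and the componentwise ReLU $y\mapsto y_+=\max\{y,0\}$ to the real and imaginary parts of the moments. If its last hidden layer has the values $h_1,\dots,h_m$, it returns
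\[
G(\hat\mu)=\nu_0+\sum_{r=1}^mh_r(\hat\mu)\,\nu_r
\]
with arbitrary fixed finite signed measures $\nu_r$. It \emph{attains the factor} $S$ if
\[
\|G(\hat\mu)-\mu\|_{\Lip^*}\leq\frac1{SN}\qquad\text{for all }\mu\in\Mq .
\]
A network with one hidden layer is called \emph{shallow}, and $m(N,S)$ is the smallest width $m$ of a shallow network which attains the factor $S$.
\end{Def}

This includes a linear output layer on an arbitrarily fine grid. Since $\hat\mu(0)=1$, the neurons of a shallow network, including their biases, are exactly the functions $(\int p\,d\mu)_+$ with $p\in\Pi_N$. All networks that we construct return measures of mass one.

For scalar functions we use the following weakened form of a known theorem.

\begin{Thm}[{Klusowski and Barron, cf.\,\cite[Thm.\,2]{KB}}]\label{thm:KB}
Let $H\colon\R^n\to\R$ be smooth with compact support and $v(H)=\int\|\xi\|_1^2|\hat H(\xi)|\,d\xi$. For every $m\geq1$, an affine function plus a linear combination of $m$ ReLU neurons approximates $H$ uniformly on $[-1,1]^n$ up to $Cv(H)\sqrt n\,m^{-1/3}$, where $C$ is an absolute constant.
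\end{Thm}

Separation enters our upper bounds through a standard Ingham inequality, cf.\,\cite{KL,KMPO}.

\begin{Lem}\label{lem:ingham}
If $Y\subset\T^d$ is $q$-separated, then all $(a_t)\in\C^Y$ satisfy
\[
\sum_{\|k\|_2\leq0.3N}\Big|\sum_{t\in Y}a_te^{-2\pi\ii k\cdot t}\Big|^2\geq cN^d\sum_{t\in Y}|a_t|^2 .
\]
For each $t\in Y$ there is a complex trigonometric polynomial $L_t$ with frequencies $\|k\|_2\leq0.3N$ and $\|L_t\|_\infty\leq C$ which equals one at $t$ and vanishes on $Y\setminus\{t\}$.
\end{Lem}
\begin{proof}See appendix.\end{proof}

Finally, fix a smooth radial function $\vartheta\colon\R^d\to[0,1]$ which equals one for $\|\xi\|_2\leq0.9$ and zero for $\|\xi\|_2\geq1$. By Poisson summation, the kernel $\K_N(x)=\sum_k\vartheta(k/N)e^{2\pi\ii k\cdot x}$ satisfies
\begin{align}\label{eq:kernel}
|\K_N(x)|\leq CN^d(1+N\|x\|_{\T^d})^{-d-2}.
\end{align}
As its integral is one, every $f$ with $\Lip(f)\leq1$ obeys
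\begin{align}\label{eq:jackson}
\|f-\K_N*f\|_\infty\leq C/N,\qquad\Lip(f-\K_N*f)\leq C .
\end{align}

\section{Main results}\label{sec:main}
The two inequalities of the following theorem are proved in the next two subsections.

\begin{Thm}[Width of shallow networks]\label{thm:main}
Let $d\geq1$ and $\kappa\geq2\sqrt d$. For all sufficiently large $N$ and $S$,
\[
c\,(\log N+\Lambda\log S)\leq\log m(N,S)\leq C\,(\log N+\Lambda\log S).
\]
\end{Thm}

\begin{Rem}
\begin{itemize}
\item[1)] For fixed large $N$ and $m\to\infty$, the best error of a shallow network is $m^{-\Theta(1/N^d)}$. Up to the constant in the exponent, this is the rate that \eqref{eq:HK} guarantees. No sharper description of the regularity of the Prony-map can lead to an exponent of better order.
\item[2)] The lower bound carries over to noisy data and to the larger class of complex weights in \cite{HK}, provided that the minimal weight there satisfies $c_{\min}\leq N^{-d-1}S^{-1}$. Increasing the constant $\kappa$ in the separation does not remove it.
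\item[3)] The theorem is a worst case statement, and the proof uses sources of very different brightness. We make no claim for sources of comparable brightness, or for networks whose output is a list of coordinates.
\end{itemize}
\end{Rem}

\subsection{The lower bound}
It is already hard to predict the single moment $\Re\hat\mu(2Ne_1)$. We prove this for sums of units each of which may depend on several linear measurements.

\begin{Thm}[Predicting one moment]\label{thm:lower}
Let $m,D\geq1$, $p_{r,i}\in\Pi_N$, and
\begin{align}\label{eq:units}
g(\mu)=\sum_{r=1}^m\sigma_r\Big(\int p_{r,1}\,d\mu,\dots,\int p_{r,D}\,d\mu\Big)
\end{align}
with continuous $\sigma_r\colon\R^D\to\R$. Assume that one of the following holds:
\begin{itemize}
\item[(a)] $D=1$ and $\sigma_r(y)=a_ry_+$ with arbitrary $a_r\in\R$;
\item[(b)] each summand in \eqref{eq:units} has modulus at most $\exp(S^{1/6})$ on $\Mq$.
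\end{itemize}
If $|g(\mu)-\Re\hat\mu(2Ne_1)|\leq13/S$ for all $\mu\in\Mq$ whose weights are at least $N^{-d-1}S^{-1}$, then
\[
m\,S^D\geq S^{c_0\Lambda}.
\]
\end{Thm}

The bright sources form a slightly perturbed lattice. Let $J=\lfloor N/(4\kappa)\rfloor$, so that $4\kappa\leq N/J\leq8\kappa$. A \emph{configuration} is a family of nodes
\[
t_j=(j+\xi_j)/J,\qquad j\in(\Z/J\Z)^d,\quad\xi_j\in[-\tfrac18,\tfrac18]^d,\quad\xi_0=0 .
\]
The faint source lies in $E=\bigcup_jJ^{-1}(j+[\frac38,\frac58]^d)$. A configuration together with one point of $E$ is always $q$-separated. The brightness decays like
\[
w(x)=(1+J\|x\|_{\T^d})^{-d-1},
\]
and we put $\|p\|_w=\max_xw(x)|p(x)|$. Note that $\sum_jw(t_j)\leq C$, $w\geq N^{-d-1}$ and
\begin{align}\label{eq:weight}
w(x_0)\leq w(x)\,(1+J\|x-x_0\|_{\T^d})^{d+1}.
\end{align}

\begin{Lem}\label{lem:growth}
Let $p\in\Pi_{2N}\setminus\{0\}$ and let $w|p|$ be maximal at $x_0$.
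\begin{itemize}
\item[(i)] The entire function $F(z)=p(x_0+z/J)/p(x_0)$ satisfies
\begin{align}\label{eq:type}
F(0)=1,\qquad|F(z)|\leq C_0e^{C_0\|z\|_\infty},\quad z\in\C^d .
\end{align}
\item[(ii)] We have $\|p\|_w\leq C\max_{s\in E}w(s)|p(s)|$.
\end{itemize}
\end{Lem}
\begin{proof}
(i) By \eqref{eq:weight}, $|F(x)|\leq(1+\|x\|_\infty)^{d+1}$ for real $x$. The frequencies of $F$ lie in the ball of radius $16\kappa$. Hence $F=F*\varphi$ for a fixed function $\varphi$ whose Fourier transform is smooth, compactly supported and equal to one on this ball. The Paley--Wiener estimate $|\varphi(x+\ii y)|\leq C(1+\|x\|_\infty)^{-2d-2}e^{C\|y\|_\infty}$ gives the claim.

(ii) The functions satisfying \eqref{eq:type} form a compact family by Montel's theorem, and none of them vanishes on a real cube. So $\max|F|\geq c$ on every cube of side $1/4$ in $[-2,2]^d$. One of these cubes is mapped into $E$ by $z\mapsto x_0+z/J$, and $w\geq3^{-d-1}w(x_0)$ on its image.
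\end{proof}

Such a function cannot nearly vanish to high order at almost all lattice points. The next lemma is a quantitative variant of the Schwartz--Zippel lemma with multiplicities \cite{DKSS}. Estimates of the same kind appear in \cite{DF}.

\begin{Lem}\label{lem:mult}
There are $K\in\mathbb N$ and $A>0$, depending only on $d$ and $C_0$, with the following property. If an entire function $F$ satisfies \eqref{eq:type}, $R\in\mathbb N$ and $a\in[0,1)^d$, then at least $(R/2)^d$ points $z\in a+\{1,\dots,R\}^d$ satisfy $\max_{|\alpha|\leq K}|\partial^\alpha F(z)|\geq e^{-AR}$.
\end{Lem}
\begin{proof}See appendix.\end{proof}

\begin{Lem}[A configuration that no unit suppresses]\label{lem:config}
There is $c_0\in(0,1]$ such that the following holds. If $V_1,\dots,V_m\subset\Pi_N$ are subspaces of dimension at most $D$ and $mS^D<S^{c_0\Lambda}$, then some configuration satisfies
\begin{align}\label{eq:visible}
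\max_{j\neq0}w(t_j)|p(t_j)|\geq S^{-1/2}\|p\|_w\qquad\text{for all }p\in V_1\cup\dots\cup V_m .
\end{align}
\end{Lem}
\begin{proof}
Put $\theta=S^{-1/2}$ and $\rho=\theta^{1/(K+1)}\leq1/8$. Choose the $\xi_j$, $j\neq0$, independently and uniformly in $[-\rho,\rho]^d$. Fix $p\in\Pi_N$ with $\|p\|_w=1$, and take $x_0$ and $F$ from Lemma \ref{lem:growth}. We apply Lemma \ref{lem:mult} with $a\equiv-Jx_0$ modulo $\Z^d$ and $R=\min\{\lfloor c_1\log S\rfloor,J\}$, where $c_1$ is chosen below. Each of the resulting points $z$ belongs to an index $j$ with $t_j=x_0+(z+\xi_j)/J$. These indices are distinct because $R\leq J$.

Consider such a point with $j\neq0$, and let $T$ be the Taylor polynomial of degree $K$ of $\xi\mapsto F(z+\xi)$. On $[-\rho,\rho]^d$, equivalence of norms and Cauchy's estimates give
\[
\max|T|\geq c\rho^Ke^{-AR},\qquad|F(z+\xi)-T(\xi)|\leq e^{CR}\rho^{K+1}.
\]
If $w(t_j)|p(t_j)|\leq2\theta$, then $|F(z+\xi_j)|\leq2\rho^{K+1}(R+3)^{d+1}$ by \eqref{eq:weight}, and hence $|T(\xi_j)|\leq e^{CR}\rho\max|T|$. The Remez inequality of Brudnyi and Ganzburg \cite{BG} states that a nonzero real polynomial of degree at most $K$ satisfies $|T|\leq\eta\max|T|$ on at most a fraction $4d\eta^{1/K}$ of a cube. Our event therefore has probability at most $4d(e^{CR}\rho)^{1/K}$, which is at most $S^{-c}$ if $c_1$ is small. By independence,
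\[
\mathbb P\Big(\max_{j\neq0}w(t_j)|p(t_j)|\leq2\theta\Big)\leq S^{-c((R/2)^d-1)}\leq S^{-c_0\Lambda}.
\]
The unit sphere of $(V_r,\|\cdot\|_w)$ has a $\theta$-net with at most $(1+2/\theta)^D\leq S^D$ elements. By the union bound, there is a configuration for which the maximum exceeds $2\theta$ on all $m$ nets. The triangle inequality gives \eqref{eq:visible}.
\end{proof}

We will average over the intensities of the bright sources. For $k\geq2$, let $\chi_1$ be the convolution of $k+2$ uniform densities on centred intervals of length $1/(2k+4)$. It is a $C^k$ density with support $[-\frac14,\frac14]$, and
\begin{align}\label{eq:spline}
\|\chi_1^{(i)}\|_{L^1}\leq(8k)^i,\qquad\|\chi_1^{(i)}\|_\infty\leq(8k)^{i+1},\qquad0\leq i\leq k .
\end{align}
Put $\chi(x)=\prod_j\chi_1(x_j)$. The next lemma removes all restrictions on the weights of a ReLU network, since it assumes a bound only for the sum of the neurons. Its proof uses that a random line distorts finitely many distances only polynomially. This idea is known from sliced Wasserstein distances \cite{CCO,DWYZ}.

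\begin{Lem}[Averages of ReLU networks]\label{lem:relu}
Let $1\leq n\leq m$ and $g=\sum_{r=1}^ma_r(\ell_r)_+$, where the $\ell_r$ are affine functions of $(x,v)\in\R^n\times\R$ with $|\partial_v\ell_r|\leq\frac1{16}\max_j|\partial_{x_j}\ell_r|$. If $|g|\leq2$ on $[-1,1]^{n+1}$, then
\[
\Big|\frac{d^k}{dv^k}\int g(x,v)\chi(x)\,dx\Big|\leq m^{14}(Ck)^k,\qquad|v|\leq2,
\]
with an absolute constant $C$.
\end{Lem}
\begin{proof}See appendix.\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Assume $mS^D<S^{c_0\Lambda}$, so that $\log m\leq(\log S)^{d+1}$. Let $V_r$ be the span of the polynomials $p_{r,i}-p_{r,i}(0)$, and take the configuration from Lemma \ref{lem:config}. Fix a constant $\gamma>0$ with $\gamma\sum_jw(t_j)\leq1/12$ for all configurations. For $s\in E$, $x_j\in[-1,1]$ and $u\in[0,3]$, define
\[
\mu_{x,u}=\delta_0+\gamma\sum_{j\neq0}(2+x_j)w(t_j)(\delta_{t_j}-\delta_0)+u\beta(s)(\delta_s-\delta_0),\qquad\beta(s)=\frac{\gamma\,w(s)}{16\sqrt S}.
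\]
This measure belongs to $\Mq$ and has weight at least $1/2$ at the origin. By \eqref{eq:visible},
\begin{align}\label{eq:slope}
\Big|\partial_u\int p\,d\mu_{x,u}\Big|\leq\frac1{16}\max_j\Big|\partial_{x_j}\int p\,d\mu_{x,u}\Big|,\qquad p\in V_r .
\end{align}
In case (a), we keep for each $r$ one variable $x_j$ attaining this maximum and set all other $x_j$ to zero. This choice does not depend on $s$ and leaves at most $m$ variables. In case (b) we keep all variables. Let $k=\lceil S^{1/5}\rceil$ and
\[
\phi_s(u)=\int g(\mu_{x,u})\chi(x)\,dx .
\]
For every constant $h\in(0,1]$ and large $S$, the weights of $\mu_{x,u}$ with $u\in[h/(4k^2),3]$ are at least $cS^{-9/10}N^{-d-1}\geq N^{-d-1}S^{-1}$. So the accuracy assumption applies to these measures.

\emph{Step 1: the response to a very faint source is linear.} Let $\mathbf p_r$ be a vector of basis elements of $V_r$. The $r$th summand of $g(\mu_{x,u})$ has the form $\tilde\sigma_r(W_rx+u\beta(s)\mathbf p_r(s))$, where the continuous function $\tilde\sigma_r$ and the matrix $W_r$ do not depend on $s$. By \eqref{eq:visible}, the rows of $W_r$ are linearly independent. Thus a shift of the argument of $\tilde\sigma_r$ can be moved onto $\chi$, and $\Phi_r(y)=\int\tilde\sigma_r(W_rx+y)\chi(x)\,dx$ is of class $C^k$. We obtain $\phi_s\in C^k[0,3]$ and
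\begin{align}\label{eq:linear}
\phi_s'(0)=\beta(s)P(s),\qquad P=\sum_r\nabla\Phi_r(0)\cdot\mathbf p_r\in\Pi_N .
\end{align}

\emph{Step 2: higher derivatives.} We claim that, with a constant $C_1\geq1$,
\begin{align}\label{eq:deriv}
|\phi_s^{(k)}(u)|\leq m^{14}\exp(S^{1/6})\,(C_1k)^k,\qquad u\in[0,3].
\end{align}
In case (a), we have $|g(\mu_{x,u})|\leq2$ for $u\in[1,3]$, and Lemma \ref{lem:relu} applies with $v=u-2$. In case (b), the duality of $\ell^1$ and $\ell^\infty$ turns \eqref{eq:slope} into $\beta(s)\mathbf p_r(s)=W_r\zeta$ for some $\zeta$ with $\|\zeta\|_1\leq1/16$. The $k$th derivative of the averaged $r$th summand is then the integral of this summand against $(-\zeta\cdot\nabla)^k\chi$. By \eqref{eq:spline}, it has modulus at most $\exp(S^{1/6})k^k$.

\emph{Step 3: comparison with the true moment.} Let $f(x)=\cos(4\pi Nx_1)$, so that $\Re\hat\mu(2Ne_1)=\int f\,d\mu$. The average of $\int f\,d\mu_{x,u}$ is an affine function of $u$ with slope $\beta(s)(f(s)-1)$. Subtract it from the Taylor polynomial of degree $k-1$ of $\phi_s$ at zero, and call the result $T$.

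Put $h=1/(C_1e^2)$. By \eqref{eq:deriv}, the Taylor remainder on $[0,h]$ is at most $m^{14}\exp(S^{1/6}-k)\leq1/S$. Hence $|T|\leq14/S$ on $[h/(4k^2),h]$. With $M=\max_{[0,h]}|T|$, Markov's inequality gives $|T'|\leq2k^2M/h$ on $[0,h]$. It follows that $M\leq14/S+M/2$, and then $|T'(0)|\leq56k^2/(hS)$. In view of \eqref{eq:linear}, this means
\[
w(s)\,|f(s)-1-P(s)|\leq CS^{-1/10},\qquad s\in E .
\]
Lemma \ref{lem:growth}(ii) yields $\|f-1-P\|_w\leq CS^{-1/10}$.

Finally, fix a Schwartz function $\varphi$ on $\R^d$ whose Fourier transform vanishes on the unit ball and equals one at $\pm2e_1$. Then
\[
1=\int_{\R^d}(f-1-P)(x/N)\,\varphi(x)\,dx\leq CS^{-1/10}\int_{\R^d}(1+\|x\|_\infty)^{d+1}|\varphi(x)|\,dx ,
\]
which is false for large $S$.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem \ref{thm:main}]
Let a shallow network $G$ of width $m$ attain the factor $S$. Integrating $\cos(4\pi Nx_1)$ against its output gives a function as in Theorem \ref{thm:lower}(a), with $m+1$ summands and error at most $4\pi/S$. Thus $m+1\geq S^{c_0\Lambda-1}\geq S^{c_0\Lambda/2}$.

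For the term $\log N$, put $\varepsilon=1/(SN)$. Choose $\lfloor SN/4\rfloor^d$ points $y_i$ with mutual distance at least $4\varepsilon$, and let $f_i=(2\varepsilon-\|\cdot-y_i\|_{\T^d})_+$. All sums $\sum_i\pm f_i$ are admissible in $\|\cdot\|_{\Lip^*}$. So the matrix with entries $\int f_i\,dG(\hat\delta_{y_j})$ differs from $2\varepsilon\Id$ by at most $\varepsilon$ in the column sum norm, and it is invertible. Its rank is at most $m+1$, whence
\begin{align}\label{eq:rank}
m+1\geq\lfloor SN/4\rfloor^d .
\end{align}
The two estimates together prove the claim.
\end{proof}

\subsection{The matching upper bound}
We show that the mass near a point is essentially a function of $O(\Lambda)$ nearby pixel values. Let $h=1/\lceil SN\rceil$ and let $\mathcal G\subset\T^d$ be the grid of spacing $h$. The tensor product hat functions $f_s$, $s\in\mathcal G$, form a partition of unity. They have Lipschitz constant at most $d/h$ and vanish for $\|x-s\|_{\T^d}\geq h$.

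With $b=\lceil\log S\rceil$ and $k_1=1+\lfloor N/(10\sqrt d\,b)\rfloor$, we use the localising function
\begin{align}\label{eq:window}
\psi(x)=\prod_{i=1}^d\Big(\frac{\sin\pi k_1x_i}{k_1\sin\pi x_i}\Big)^{2b}\leq\min\Big\{1,\Big(\frac{5\sqrt d\,b}{N\|x\|_{\T^d}}\Big)^{2b}\Big\}.
\end{align}
It belongs to $\Pi_{0.1N}$ and satisfies $\psi(0)=1$. Consider the majorants
\[
\mathcal P_s=\{p\in\Pi_{0.9N}:\ f_s\leq p\leq S^{d+4}\psi(\cdot-s)\}.
\]
They play the role of the dual certificates in \cite{CFG}.

\begin{Lem}\label{lem:major}
The sets $\mathcal P_s$ are nonempty, and every $\mu\in\Mq$ satisfies
\[
\sum_{s\in\mathcal G}\Big|\inf_{p\in\mathcal P_s}\int p\,d\mu-\int f_s\,d\mu\Big|\leq\frac CS .
\]
\end{Lem}
\begin{proof}
Let $k_0=\lfloor N\min\{2^{-d}/10,1/(2\kappa)\}\rfloor$ and $\omega(x)=\sum_i\sin^2(\pi k_0x_i)$. Then $\omega\in\Pi_{k_0}$, and $\omega(x)\geq cN^2\|x\|_{\T^d}^2$ for $\|x\|_{\T^d}\leq q$.

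Fix $s$. At most $2^d$ nodes of $\mu$ have distance less than $q$ from $s$, and at most one has distance less than $q/2$. Call the latter $t^*$, and put $t^*=s$ if there is none. Take $L_s$ from Lemma \ref{lem:ingham} for the set consisting of $s$ and all nodes at distance at least $q$ from $s$. The polynomial
\[
v=\psi(\cdot-s)\,|L_s|^2\prod_{t\in\supp\mu,\ q/2\leq\|t-s\|_{\T^d}<q}\frac{\omega(\cdot-t)}{\omega(s-t)}
\]
vanishes at all nodes except $t^*$. It satisfies $v(s)=1$ and $0\leq v\leq C\psi(\cdot-s)$. Bernstein's inequality gives $|v-1|\leq C/S$ on $\supp f_s$.

With $\delta=S^{-d-1}$, we have on $\supp f_s$
\[
f_s(x)\leq f_s(t^*)+\frac dh\|x-t^*\|_{\T^d}\leq f_s(t^*)+\delta+CS^2\delta^{-1}\omega(x-t^*).
\]
Let $p$ be the product of the right hand side and $(1+C/S)v$, with $C$ so large that $p\geq f_s$. Its degree is at most $0.7N+(2^d+1)k_0\leq0.9N$, and $p\leq CS^{d+3}\psi(\cdot-s)$. Hence $p\in\mathcal P_s$, and
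\[
0\leq\int(p-f_s)\,d\mu\leq\mu(\{t^*\})\Big(\frac CSf_s(t^*)+C\delta\Big).
\]
Each node occurs as $t^*$ for at most $CS^d$ points $s$. Summing over $s$ completes the proof.
\end{proof}

The mass of $\mu$ may be concentrated in one place or spread over the torus. We therefore need local approximations with a small relative error.

\begin{Lem}\label{lem:homog}
Let $H\colon\R^n\to\R$ be positively homogeneous and $1$-Lipschitz for $\|\cdot\|_2$, and let $\delta,\eta\in(0,\frac12)$. There is a linear combination $\tilde H$ of at most $\eta^{-C}(n/\delta)^{Cn}$ ReLU neurons with
\[
|\tilde H(z)-H(z)|\leq C(\delta\|z\|_2+\eta),\qquad\|z\|_2\leq1 .
\]
Here $C$ is an absolute constant.
\end{Lem}
\begin{proof}See appendix.\end{proof}

\begin{proof}[Proof of the upper bound in Theorem \ref{thm:main}]
Let $X\subset\T^d$ be the grid of spacing $1/(4N)$. The \emph{pixel values} $z_x=|X|^{-1}(\K_N*\mu)(x)$, $x\in X$, are linear in the data. By \eqref{eq:kernel} and the exactness of the rectangle rule,
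\[
\sum_{x\in X}|z_x|\leq C,\qquad\int p\,d\mu=\sum_{x\in X}p(x)z_x\quad\text{for }p\in\Pi_{0.9N}.
\]
Let $X_s=\{x\in X:\|x-s\|_{\T^d}\leq C_2b/N\}$ and
\[
H_s(z)=\inf_{p\in\mathcal P_s}\sum_{x\in X_s}p(x)z_x .
\]
Summing \eqref{eq:window} over dyadic shells, we bound the total effect of the omitted pixels by
\[
S^{d+4}\sum_{x\in X}|z_x|\sum_{s:\,x\notin X_s}\psi(x-s)\leq CS^{d+4}(C_2bS)^d\big(5\sqrt d/C_2\big)^{2b}\leq\frac1S
\]
for a sufficiently large constant $C_2$. With Lemma \ref{lem:major} we get
\begin{align}\label{eq:local}
\sum_{s\in\mathcal G}\Big|H_s(z)-\int f_s\,d\mu\Big|\leq\frac CS .
\end{align}

Each $H_s$ is a positively homogeneous function of $n\leq C\Lambda$ variables, with Lipschitz constant at most $\sqrt n\,S^{d+4}\leq S^{d+5}$. After rescaling, we apply Lemma \ref{lem:homog} with $\delta=S^{-2d-7}$ and $\eta=S^{-2d-6}N^{-d}$. Since a pixel lies in at most $C(bS)^d$ of the sets $X_s$,
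\[
\sum_s|\tilde H_s(z)-H_s(z)|\leq CS^{d+5}\big(\delta(bS)^d+\eta(SN)^d\big)\leq\frac CS .
\]
The functions $\tilde H_s$ use at most $N^CS^{C\Lambda}$ neurons in total. The measure $\nu=\sum_s\tilde H_s(z)\delta_s$ has total variation distance at most $C/S$ from $\mu_h=\sum_s(\int f_s\,d\mu)\delta_s$, and $W_1(\mu_h,\mu)\leq h$.

We gain the missing factor $1/N$ by restoring the low frequencies, that is, we return
\begin{align}\label{eq:output}
G(\hat\mu)=\nu-\K_N*\nu+\K_N*\mu .
\end{align}
The last term is linear in the data and costs $O(N^d)$ neurons, because $y=y_+-(-y)_+$. For $\Lip(f)\leq1$, the estimates \eqref{eq:jackson} give
\[
\Big|\int f\,d(G(\hat\mu)-\mu)\Big|=\Big|\int(f-\K_N*f)\,d(\nu-\mu)\Big|\leq\frac CN\cdot\frac CS+Ch\leq\frac C{SN}.
\]
It remains to replace $S$ by a constant multiple.
\end{proof}

\subsection{Receptive fields}
Case (b) of Theorem \ref{thm:lower} also restricts deep networks. A \emph{decoder with $m$ units of fan-in $D$} is a sum as in \eqref{eq:units} in which the $\sigma_r$ take values in the signed measures. We require that they are continuous in total variation, and that each summand has total variation at most $\exp(S^{1/6})$ on $\Mq$. Attaining the factor $S$ is understood as in Definition \ref{def:net}.

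A convolutional network of any depth whose output obeys this bound is of this kind. There is one unit for each input pixel, which produces the part of the output above this pixel, and $D$ is the number of pixels in the receptive field.

\begin{Cor}[Receptive field]\label{cor:field}
If a decoder with $m\leq S^{c_0\Lambda/2}$ units attains the factor $S$, then its fan-in is at least $c_0\Lambda/2$. Conversely, there is a decoder with at most $CN^d$ units of fan-in at most $C\Lambda$ which attains the factor $S$.
\end{Cor}
\begin{proof}
For the first claim, integrate $\cos(4\pi Nx_1)$ against the output and use Theorem \ref{thm:lower}(b). For the second, use \eqref{eq:local} and \eqref{eq:output} with $H_s$ in place of $\tilde H_s$. Collect the terms $H_s(z)(\delta_s-\K_N*\delta_s)$ according to a pixel nearest to $s$. Each group depends on at most $C\Lambda$ pixel values and has total variation at most $CS^{2d+4}$. The term $\K_N*\mu$ adds one unit for each real Fourier mode.
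\end{proof}

For decoders with $O(N^d)$ units, the condition on $m$ holds as soon as $\log S\geq C(\log N)^{1/(d+1)}$. In this range, a cubic receptive field needs a side length of order $\min\{\log S,N\}$ pixels, whatever the depth.

\subsection{Deep networks}
The estimate \eqref{eq:rank} holds for the last hidden layer of a network of any depth. Logarithmic depth suffices to match it up to a power.

\begin{Thm}[Logarithmic depth]\label{thm:deep}
There is a network with at most $C\log(SN)$ hidden layers and at most $(SN)^C$ neurons which attains the factor $S$.
\end{Thm}
\begin{proof}
We extrapolate the moments by a regularised version of the matrix pencil method \cite{HS}. Let $I=\{k\in\Z^d:\|k\|_2\leq0.3N\}$. For $e\in\{0,\pm e_1,\dots,\pm e_d\}$, the data contain the matrices
\[
T_e=(\hat\mu(k-k'+e))_{k,k'\in I}=BD_eB^*,\quad B=(\sqrt{c_t}\,e^{-2\pi\ii k\cdot t})_{k\in I,t\in Y},\quad D_e=\diag(e^{-2\pi\ii e\cdot t}).
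\]
For $\lambda\in(0,1)$, put $R=(T_0+\lambda\Id)^{-1}$ and $\Gamma=B^*RB$. Then $0\preceq\Gamma\preceq\Id$, and Lemma \ref{lem:ingham} gives
\[
\Id-\Gamma=\lambda(B^*B+\lambda\Id)^{-1}\preceq C\lambda N^{-d}\diag(1/c_t).
\]
Let $a=(\sqrt{c_t})_{t\in Y}$, a unit vector. Since $|Y|\leq N^d$, every diagonal unitary matrix $U$ satisfies
\[
\|(\Id-\Gamma)Ua\|_2^2\leq a^*U^*(\Id-\Gamma)Ua\leq C\lambda .
\]

Let $N'=\lceil CSN\rceil$ and $l=dN'$. Write each $k$ with $\|k\|_2\leq N'$ as a sum $e(1)+\dots+e(l)$ of vectors $e$ as above, and set
\[
y_k=\big(T_{e(1)}RT_{e(2)}\cdots RT_{e(l)}\big)_{0,0}=a^*D_{e(1)}\Gamma D_{e(2)}\cdots\Gamma D_{e(l)}a .
\]
Removing the factors $\Gamma$ one by one from the right shows $|y_k-\hat\mu(k)|\leq Cl\sqrt\lambda$. Choose $\lambda$ as a sufficiently large negative power of $N'$, and suppose that $\tilde y_k$ approximates $y_k$ up to $(N')^{-d-2}$. By \eqref{eq:jackson} for $\K_{N'}$, the density
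\[
1+\Re\sum_{k\neq0}\vartheta(k/N')\,\tilde y_k\,e^{2\pi\ii k\cdot x}
\]
is then within $1/(SN)$ of $\mu$.

It remains to compute the $\tilde y_k$. In what follows, \emph{polynomial} means bounded by a power of $SN$. By $4xy=(x+y)^2-(x-y)^2$ and piecewise linear interpolation of the square, one hidden layer of polynomial width multiplies two matrices of polynomial size and norm up to any polynomially small error. Suppose that polynomially many matrices are contractions in an operator norm which is equivalent to the spectral norm up to a polynomial factor. Multiply them along a balanced binary tree. In this norm, an error $\delta\leq1$ on one level becomes at most $3\delta$ plus the multiplication error on the next. So depth $O(\log(SN))$ suffices, and errors are amplified only polynomially.

We use this twice. First, let $\tau=1/(|I|+1)$. The matrix $M=\Id-\tau(T_0+\lambda\Id)$ has spectral norm at most $1-\tau\lambda$. Hence polynomially many terms of $R=\tau\sum_{i\geq0}M^i$ give any polynomially small error. Second, $\|R^{1/2}B\|_2^2=\|\Gamma\|_2\leq1$ shows that all $RT_e$ are contractions in the norm $A\mapsto\|R^{-1/2}AR^{1/2}\|_2$. This norm is equivalent to the spectral norm up to $(\tau\lambda)^{-1/2}$. A final multiplication by $T_{e(1)}$ gives $\tilde y_k$.
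\end{proof}

\section{Conclusion}
For ReLU networks with one hidden layer and a linear output, the Prony-map on separated probability measures is as expensive as a generic Lipschitz function of about $\min\{\log S,N\}^d$ variables, up to a factor polynomial in $N$. Locality thus improves the bound derived from \eqref{eq:HK} at moderate accuracy, but only the constant in its exponent can be improved once $\log S\geq N$. Polynomial size requires more than one hidden layer, and logarithmically many are enough. We do not know whether a bounded number of layers suffices.

\section*{Appendix}

\begin{proof}[Proof of Lemma \ref{lem:ingham}]
Let $\varphi(x)=\prod_i\cos(\pi x_i/q)$ on $[-q/2,q/2]^d$ and $\varphi=0$ elsewhere on $\T^d$. The summands of $F=\sum_ta_t\varphi(\cdot-t)$ do not overlap. Hence $\|F\|_{L^2}^2=(q/2)^d\sum_t|a_t|^2$ and
\[
\sum_k\|k\|_2^2|\hat F(k)|^2=\frac{\|\nabla F\|_{L^2}^2}{4\pi^2}=\frac d{4q^2}\|F\|_{L^2}^2\leq\frac{N^2}{16}\|F\|_{L^2}^2 .
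\]
So the frequencies $\|k\|_2\leq0.3N$ carry at least a fraction $11/36$ of $\|F\|_{L^2}^2$, and $|\hat\varphi|\leq q^d$ gives the inequality. By duality, the interpolation problem for $L_t$ has a solution whose coefficients have $\ell^2$-norm at most $CN^{-d/2}$. Their $\ell^1$-norm is then at most $C$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:mult}]
We begin with one variable. Let $h$ be entire with $|h(0)|\geq e^{-A_1R}$ and $|h|\leq e^{A_1R}$ for $|z|\leq10R$, and let $a\in[0,1)$. We claim that at least $R/2$ of the points $a+1,\dots,a+R$ satisfy $\max_{i<K_1}|h^{(i)}|\geq e^{-A_2R}$, where $K_1$ and $A_2$ depend only on $A_1$.

Otherwise, this inequality fails on a set $Z$ of $n=\lceil R/2\rceil$ of these points. With $\Omega(z)=\prod_{\zeta\in Z}(1-z/\zeta)^{K_1}$, the residue theorem gives
\[
h(0)=\frac1{2\pi\ii}\oint_{|z|=10R}\frac{h(z)}{z\Omega(z)}\,dz-\sum_{\zeta\in Z}\operatorname*{Res}_{z=\zeta}\frac{h(z)}{z\Omega(z)} .
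\]
Since $1\leq\zeta\leq2R$, we have $|\Omega|\geq2^{K_1R}$ on the large circle. For large $K_1$, the first term is thus at most $\frac12e^{-A_1R}$ in modulus. On the circle $|z-\zeta|=1/2$,
\[
|\Omega(z)|^{1/K_1}\geq(4R)^{-n}\prod_{\zeta'\in Z\setminus\{\zeta\}}|\zeta-\zeta'|\geq(8R)^{-n}(n-1)!\geq(32e)^{-R}.
\]
In the residue at $\zeta$, we may replace $h$ by its Taylor polynomial of degree $K_1-1$, which is bounded by $2e^{-A_2R}$ on this circle. So the residues sum to at most $2R(32e)^{K_1R}e^{-A_2R}$ in modulus. For large $A_2$ this is less than $\frac12e^{-A_1R}$, a contradiction.

Now we treat one coordinate after the other, starting from $F(0)=1$. Suppose that we have $(R/2)^i$ tuples $(z_1,\dots,z_i)$, each with a derivative of bounded order such that $|\partial^\alpha F(z_1,\dots,z_i,0,\dots,0)|\geq e^{-CR}$. By \eqref{eq:type} and Cauchy's estimates, the claim applies to $h=\partial^\alpha F(z_1,\dots,z_i,\cdot,0,\dots,0)$. Each tuple therefore has at least $R/2$ extensions of the same kind. After $d$ steps the lemma follows.
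\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:relu}]
All constants in this proof are absolute. Let $Q=[-1,1]^{n+1}$. For an affine function $A$, put $\|A\|=\max_Q|A|$, which is the $\ell^1$-norm of its coefficients. Using $2\ell_+=\ell+|\ell|$ and merging proportional terms, we may assume that $g$ is an affine function plus a sum of at most $m$ terms $a_r|\ell_r|$. Here the $\ell_r$ are nonconstant, $\|\ell_r\|=1$, and $\ell_r\neq\pm\ell_{r'}$ for $r\neq r'$. Let $\mathcal L$ be the set of all $\pm\ell_r$.

Fix $|v|\leq2$. For $\ell\in\mathcal L$, define a linear functional on affine functions by
\[
\Psi_\ell(A)=\frac{d^k}{dv^k}\int A(x,v)\sign\ell(x,v)\,\chi(x)\,dx .
\]
As $k\geq2$, we have to estimate $\sum_ra_r\Psi_{\ell_r}(\ell_r)$. Its terms do not change if $\ell_r$ is replaced by $-\ell_r$.

\emph{Step 1: the functionals are Lipschitz in $\ell$.} We show that, in the dual norm and with $\Theta=(Ck)^k$,
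\begin{align}\label{eq:psi}
\|\Psi_\ell\|\leq\Theta,\qquad\|\Psi_\ell-\Psi_{\ell'}\|\leq n\Theta\|\ell-\ell'\|,\qquad\ell,\ell'\in\mathcal L .
\end{align}
Write $\ell=b\cdot x+b'v+b''$. If $b_j\neq0$ and $\zeta=b'/b_j$, then $\ell$ is constant along $\partial_v-\zeta\partial_{x_j}$, and a substitution gives
\begin{align}\label{eq:subst}
\Psi_\ell(A)=\int\sign\ell\cdot(\partial_v-\zeta\partial_{x_j})^k(A\chi)\,dx .
\end{align}
The Leibniz expansion of the second factor has only two terms. For $|\zeta|\leq1$, this factor and its derivative in $\zeta$ are bounded by $(Ck)^k\|A\|\prod_{i\neq j}\chi_1(x_i)$ due to \eqref{eq:spline}, and they vanish for $|x_j|>1/4$. Choosing $j$ with maximal $|b_j|$ proves the first bound.

Call $\ell$ \emph{active} if $\ell(\cdot,v)$ has a zero in $[-\frac14,\frac14]^n$. Otherwise $\Psi_\ell=0$. An active $\ell$ satisfies
\begin{align}\label{eq:active}
|b'|\leq\tfrac1{16}\|b\|_1,\qquad|b''|\leq\tfrac38\|b\|_1,\qquad\text{and hence}\qquad\|b\|_1\geq\tfrac23 .
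\end{align}
For the second bound, we may assume that $\ell$ is active and that $\delta=\|\ell-\ell'\|\leq1/(6n)$. The largest coefficient satisfies $|b_j|\geq2/(3n)\geq4\delta$. So \eqref{eq:subst} applies to $\ell'$ with the same $j$ and a ratio $\zeta'$ with $|\zeta'|\leq1$ and $|\zeta-\zeta'|\leq Cn\delta$. The signs of $\ell$ and $\ell'$ differ only where $|\ell|\leq2\delta$. On each line in direction $x_j$, this is an interval of length at most $6n\delta$. This proves \eqref{eq:psi}.

\emph{Step 2: generic segments.} Let $\eta=1/(200m^3)$. For each active $\ell_r$, choose independent points $y^+$ and $y^-$ uniformly in the cubes $\pm\frac34(\sign b,0)+\frac18Q\subset\frac78Q$. By \eqref{eq:active}, $\ell_r(y^-)<0<\ell_r(y^+)$.

Every affine $A$ satisfies $\mathbb P(|A(y^\pm)|<\eta\|A\|)\leq32(n+1)\eta$. Indeed, either $\|\nabla A\|_1\leq\|A\|/4$ and then $|A|\geq\|A\|/2$ on $Q$, or some partial derivative has modulus at least $\|A\|/(4n+4)$. We apply this to at most $2m+m^2$ events, conditioning on $y^-$ for those of the second kind below. Thus we can fix $y^\pm$ such that all $\ell,\ell'\in\mathcal L$ satisfy
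\begin{align}\label{eq:generic}
|\ell(y^\pm)|\geq\eta,\qquad|\ell(y^-)\ell'(y^+)-\ell'(y^-)\ell(y^+)|\geq\eta\,\|\ell(y^-)\ell'-\ell'(y^-)\ell\| .
\end{align}

We say that $\ell$ \emph{crosses} the segment from $y^-$ to $y^+$ if $\ell(y^-)<0<\ell(y^+)$. With $\beta=-\ell(y^-)$, it does so at the parameter $\tau=\beta/(\beta+\ell(y^+))\in[\eta/2,1-\eta/2]$. Let $\ell'$ cross as well, with corresponding values $\beta'$ and $\tau'$. As both functions have norm one, $|\beta-\beta'|\leq\|\beta\ell'-\beta'\ell\|$, and so $\beta\|\ell-\ell'\|\leq2\|\beta\ell'-\beta'\ell\|$. Now \eqref{eq:generic} yields
\begin{align}\label{eq:times}
|\tau-\tau'|\geq\tfrac14|\beta\ell'(y^+)-\beta'\ell(y^+)|\geq\tfrac18\eta^2\|\ell-\ell'\| .
\end{align}

\emph{Step 3: summation by parts.} Order the at most $m$ segments, and assign each $r$ to the first one that is crossed by $\ell_r$ or $-\ell_r$. Unassigned indices are inactive and contribute nothing.

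Fix a segment. After renumbering and changing signs, let $\ell_1,\dots,\ell_p$ be all elements of $\mathcal L$ which cross it, at the parameters $0=\tau_0<\tau_1<\dots<\tau_p<\tau_{p+1}=1$. Put $\Delta_i=\tau_{i+1}-\tau_i$. Let $\Psi_i=\Psi_{\ell_i}$ if $i$ is assigned to this segment, and let $\Psi_i=0$ otherwise and for $i\in\{0,p+1\}$. If exactly one of $\ell_i$ and $\ell_{i+1}$ is assigned to this segment, they have opposite signs at an endpoint of an earlier one, so that $\|\ell_i-\ell_{i+1}\|\geq2\eta$. Together with \eqref{eq:psi}, \eqref{eq:times} and $\Delta_0,\Delta_p\geq\eta/2$, this gives
\[
\|\Psi_i-\Psi_{i+1}\|\leq C\Theta\eta^{-3}\Delta_i,\qquad0\leq i\leq p .
\]

Let $y_i$ be the point of the segment with parameter $(\tau_i+\tau_{i+1})/2$. By \eqref{eq:generic}, $|\ell(y_i)|\geq\eta\Delta_i$ for all $\ell\in\mathcal L$. Hence $g$ coincides with an affine function $A_i$ on the cube $y_i+\eta\Delta_iQ\subset Q$. Since $|g|\leq2$ there, $\|A_i\|\leq6/(\eta\Delta_i)$. Moreover, $A_i-A_{i-1}=2a_i\ell_i$. The indices assigned to our segment therefore contribute
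\[
\Big|\sum_{i=1}^pa_i\Psi_i(\ell_i)\Big|=\frac12\Big|\sum_{i=0}^p(\Psi_i-\Psi_{i+1})(A_i)\Big|\leq Cm\Theta\eta^{-4}.
\]
Summing over the segments gives $Cm^{14}\Theta$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:homog}]
Let $H_0(z)=H(z)\,(1-|\log_2\|z\|_2|)_+$. This function is $C$-Lipschitz, bounded by $2$, and supported in $\frac12\leq\|z\|_2\leq2$. By homogeneity, $H(z)=\sum_{i\geq0}2^{-i}H_0(2^iz)$ on the unit ball.

Let $\varphi$ be the tensor product of $n$ copies of a fixed smooth density, rescaled to have support in $[-\delta/(2\sqrt n),\delta/(2\sqrt n)]$. Then $H_1=H_0*\varphi$ vanishes for $\|z\|_2<1/4$ and satisfies $|H_1-H_0|\leq C\delta$. Moreover,
\[
v(H_1)\leq\|H_0\|_{L^1}\int\|\xi\|_1^2|\hat\varphi(\xi)|\,d\xi\leq2\cdot4^nn^2(C\sqrt n/\delta)^{n+2}.
\]
Put $H_2(z)=\sum_{1\leq2^i\leq1/\eta}2^{-i}H_1(2^iz)$. Only terms with $2^{-i}\leq4\|z\|_2$ contribute to $H(z)$ or $H_2(z)$. Hence $|H_2(z)-H(z)|\leq C(\delta\|z\|_2+\eta)$ on the unit ball. By scaling, $v(H_2)\leq2v(H_1)/\eta$. Theorem \ref{thm:KB} with $m=\lceil(v(H_2)\sqrt n/\eta)^3\rceil+1$ approximates $H_2$ up to $C\eta$, and the affine part costs two more neurons.
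\end{proof}

\end{document}
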